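# The Stability Cost of Universal Approximation in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leray–Schauder mappings give finite-dimensional approximations of operators on compact sets without any approximation property. We show that no modulus of continuity can be guaranteed for these approximations, or for any other finite-dimensional model. There is a separable Banach space such that, for every modulus $\omega$, the identity on some compact subset is not a uniform limit of models whose moduli are bounded by a common multiple of $\omega$. In particular, little Hölder spaces over compact metric spaces can fail the approximation property. For outputs in closed subspaces of $L^p$, $1<p<\infty$, we show that the best Hölder exponent that can be guaranteed is exactly $\min\{p/2,2/p\}$. Finally, we show that softmax weights give Hölder stability in every Banach space on sets of polynomial entropy.

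## 1. Introduction

Operator learning approximates maps between Banach spaces by models that compute with finitely many numbers. Its theory starts from universal approximation theorems on compact sets [3, 12]. Many of these use finite-rank linear maps to pass to finite dimensions, and so assume the approximation property (AP).

Zappala and Bagherian [21] avoid this assumption by using the nonlinear mappings of Leray and Schauder. They obtain transformers and neural integral operators that are universal between arbitrary Banach spaces; see also [16]. Their theorems control the error, but not the sensitivity of the model to its input. If the target is Lipschitz, one would like the models to remain stable as the error tends to zero.

Lipschitz stability is well understood. Godefroy and Kalton [6] showed that the identity is a limit of uniformly Lipschitz finite-rank maps exactly when the space has the bounded approximation property (BAP). This obstruction already occurs on compact sets [7, 8], and its consequences for nonlinear approximation and operator learning are developed in [4, 13]. These arguments rest on differentiation, and leave open Hölder, logarithmic and weaker forms of stability.

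Kalton [10, 11] studied such weaker moduli. He asked whether the identity of every separable space is a pointwise limit of equi-uniformly continuous maps with relatively compact ranges. A negative answer follows from a recent example [17] of a uniformly discrete metric space whose Lipschitz-free space fails the BAP. That statement concerns a noncompact domain, and the free space in question has the AP. In the positive direction, Medina [15] constructed Hölder retractions of every separable space onto a generating compact convex set. To our knowledge, it was not known whether even Hölder stability can fail when it is required only on the compact set of inputs.

Our main result, Theorem 3.6, shows that every modulus fails on some compact subset of one separable space. The target is the identity, and no restriction is placed on the size of the model. It follows that little Hölder spaces over compact metric spaces can fail the AP (Corollary 3.7). The theorem also strengthens the negative answer to Kalton's question (Remark 3.8). We then identify settings where stability survives. Theorem 4.3 gives the exact Hölder exponent for subspaces of $L^p$, and Theorem 4.4 gives bounds in terms of entropy.

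The lower bounds use Enflo's telescoping traces [5], together with Szankowski's sum and difference coordinates and transversal partitions [19]. Our use of property (T) on matrices is modelled on Ozawa [18]. We replace linearity by measure-preserving involutions of the compact set. Property (T) then allows the dimension to jump arbitrarily between consecutive traces at a fixed cost.

Section 2 fixes the definitions. Section 3 proves the main result, and Section 4 treats Hölder approximation. Section 5 lists the questions that remain.

## 2. Preliminaries

### 2.1. Notation

All spaces are real, and $\operatorname{avg}$ denotes the uniform average over a finite set. Let $K$ be a compact subset of a Banach space $X$, and let $Y$ be a Banach space. For a continuous map $S:K\to Y$ we write $\|S\|_\infty=\sup_K\|S(x)\|$ and
$$\omega_S(t)=\sup\{\|S(x)-S(x')\|:\ x,x'\in K,\ \|x-x'\|\le t\}.$$

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(0+)=0$. We set
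$$[S]_\omega=\sup_{t>0}\frac{\omega_S(t)}{\omega(t)},\qquad \|S\|_\omega=\max\{\|S\|_\infty,[S]_\omega\}.$$
For $\omega(t)=t^\alpha$ we write $[S]_\alpha$ and $\|S\|_\alpha$. Suppose that $\omega(t)/t\to\infty$ as $t\to0$. Since $\omega_S(t)\le\min\{\operatorname{Lip}(S)t,\,2\|S\|_\infty\}$, we have
$$\|S_n\|_\infty\to0\ \text{ and }\ \sup_n\operatorname{Lip}(S_n)<\infty\quad\Longrightarrow\quad\|S_n\|_\omega\to0. \tag{1}$$

A Banach space has the AP if its identity can be approximated uniformly on each compact set by finite-rank bounded linear operators. It has the BAP if these operators can be chosen with a common norm bound.

### 2.2. Leray–Schauder mappings and finite-dimensional models

Given a finite set $x_1,\dots,x_N$ whose open $\epsilon$-balls cover $K$, the Leray–Schauder mapping is
$$x\longmapsto\frac{\sum_l\mu_l(x)x_l}{\sum_l\mu_l(x)},\qquad \mu_l(x)=\max\{0,\epsilon-\|x-x_l\|\}.$$
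It moves each point of $K$ by less than $\epsilon$. Our lower bounds apply to a much larger class.

**Definition 2.1.** A continuous map $S:K\to Y$ is a *finite-dimensional model* if one of the following holds.

- $S$ has *finite rank*, meaning that its range lies in a finite-dimensional subspace of $Y$.
- $S=D\circ E$, where $E:K\to\mathbb R^d$ is Lipschitz and $D:\mathbb R^d\to Y$ is locally Lipschitz.

A map $T:K\to Y$ is *$\omega$-stably approximable* if there are finite-dimensional models $S_n$ with $\|T-S_n\|_\infty\to0$ and $\sup_n[S_n]_\omega<\infty$.

The Leray–Schauder transformers and the Gavurin neural integral operators constructed in [21] have finite rank. The second case allows nonlinear decoders, with no bound on $d$ or on the Lipschitz constants. As in [21], models take values in $Y$ itself.

### 2.3. A group with property (T)

Let $\mathcal R=\mathbb F_2[\mathsf t]$ and $\Gamma=\mathcal R^3\rtimes SL_3(\mathcal R)$. This group is a lattice in $k^3\rtimes SL_3(k)$, where $k=\mathbb F_2((\mathsf t^{-1}))$. It therefore has Kazhdan's property (T) and is finitely generated [1, Sections 1.3, 1.4 and 1.7].

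Translations and elementary matrices generate $\Gamma$, and they are involutions in characteristic two. We may thus fix involutions $g_1,\dots,g_r$ that generate $\Gamma$. Property (T) provides $\kappa>0$ such that
$$\max_j\|g_jv-v\|\ge\kappa\|v\|$$
for every vector $v$ in every unitary representation without nonzero invariant vectors. Put $C_0=2/\kappa^2$. We need one standard consequence.

**Lemma 2.2.** *If $\Gamma$ acts transitively on a finite set $O$, and $f:O\to\mathbb R$ has mean $\bar f$, then*
$$\sum_{o\in O}|f(o)-\bar f|\le C_0\sum_{j=1}^r\sum_{o\in O}|f(g_jo)-f(o)|.$$

*Proof.* For an indicator function we have $\sum|f-\bar f|=2\sum|f-\bar f|^2$ and $|f\circ g_j-f|=|f\circ g_j-f|^2$. The claim then follows from property (T), applied to the functions of mean zero in $\ell_2(O)$. For general $f$, integrate the inequality for the indicator of $\{f>s\}$ over $s$. ∎

## 3. Instability of universal approximation in Banach spaces

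We first give a criterion for instability, and then build a space to which it applies. We write $\mathrm{id}$ for the inclusion $K\to Y$.

**Lemma 3.1.** *Let $K\subset Y$ be compact and let $Y_0\subset Y$ be a dense subspace. Let $b_n,M_n,t_n>0$ satisfy $\sum_nM_nt_n<\infty$. Suppose that $\beta_1,\beta_2,\dots$ are linear functionals on $C(K;Y)$ such that:*

*(a) $\beta_n(\mathrm{id})=1$ and $|\beta_n(S)|\le b_n\|S\|_\infty$;*

*(b) for $\varphi\in C(K)$ and $y\in Y_0$, we have $\beta_n(\varphi y)=0$ for all large $n$;*

*(c) $|\beta_n(S)-\beta_{n+1}(S)|\le M_n\,\omega_S(t_n)$.*

*Then every finite-dimensional model $S$ satisfies, for every $n$,*
$$\sum_{k\ge n}M_k\,\omega_S(t_k)\ge1-b_n\|\mathrm{id}-S\|_\infty. \tag{2}$$
*In particular, $\mathrm{id}$ is not $\omega$-stably approximable if $\sum_kM_k\omega(t_k)<\infty$.*

*Proof.* Put $N(S)=b_1\|S\|_\infty+\sum_kM_k\omega_S(t_k)$. Whenever $N(S)<\infty$, the limit $\beta(S)=\lim_n\beta_n(S)$ exists and $|\beta(S)|\le N(S)$. If $N(S)=\infty$, then (2) is trivial. We claim that $\beta(S)=0$ for every model with $N(S)<\infty$.

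If $S$ has finite rank, write $S=\sum_l\varphi_ly_l$, where $\varphi_l=y_l^*\circ S$ and $y_l^*\in Y^*$. Then $N(\varphi_ly)\le\|y_l^*\|N(S)\|y\|$. Thus $y\mapsto\beta(\varphi_ly)$ is a bounded functional on $Y$. It vanishes on $Y_0$ by (b), so it is zero, and $\beta(S)=0$.

If $S=D\circ E$, choose a cube containing $E(K)$ and interpolate $D$ multilinearly on a grid of mesh $h$. This gives finite-rank maps $S_h$ that converge uniformly to $S$ and have bounded Lipschitz constants. Since $\sum M_kt_k<\infty$, dominated convergence gives $N(S-S_h)\to0$. Hence $\beta(S)=0$ again.

Inequality (2) now follows from
$$1-b_n\|\mathrm{id}-S\|_\infty\le\beta_n(S)=\beta_n(S)-\beta(S)\le\sum_{k\ge n}M_k\omega_S(t_k).$$
If models with $[S]_\omega\le C$ converged uniformly to $\mathrm{id}$, then (2) would give $C\sum_{k\ge n}M_k\omega(t_k)\ge1$ for every $n$. This is impossible for a convergent series. ∎

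We now construct the space. The elements of $\mathcal I=\{0,1,\dots,r\}\times\{+,-\}$ are called *types*. For $m\ge2$ let $A(m)=\{1,\dots,m\}^{\mathcal I}$. We regard these sets as disjoint and call their elements *letters*.

Choose an irreducible polynomial $f_m\in\mathcal R$ of degree $|A(m)|$, and set
$$\Omega(m)=(\mathcal R/f_m\mathcal R)^3,\qquad \Omega=\bigsqcup_{m\ge2}\Omega(m),\qquad W=\ell_1(\Omega).$$
The group $\Gamma$ acts affinely on each $\Omega(m)$, and isometrically on $W$ by $ge_w=e_{gw}$. We use two facts about the action.

- **(O1)** It is 2-transitive on $\Omega(m)$. Indeed, translations are transitive, and elementary matrices generate $SL_3(\mathcal R/f_m\mathcal R)$, which is transitive on nonzero vectors.
- **(O2)** It is transitive on $\Omega(m')\times\Omega(m)$ for $m'\ne m$. Translations suffice, by the Chinese remainder theorem.

Since $|\Omega(m)|=2^{3|A(m)|}$, we can fix a bijection
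$$\Omega(m)\cong\{-1,1\}^{A(m)}\times\Omega'(m)$$
for some finite set $\Omega'(m)$. For $a\in A(m)$, let $\chi_a$ be the corresponding sign coordinate, extended by zero to $\Omega$. Define $\chi:\Omega\to\{-1,1\}$ by choosing one of these coordinates on each $\Omega(m)$. We regard $\chi$ and $\chi_a$ as functionals of norm one on $W$.

Consider arrays $y=(y_u)$ with $y_u\in W$, indexed by the nonempty finite words $u$ in the letters. We write $ua$ for the word $u$ followed by the letter $a$. For each word and each type, define
$$|y|_{u,(j,\pm)}=\|y_u\pm g_jy_u\|_1\qquad(1\le j\le r),$$
$$|y|_{u,(0,\pm)}=\sup_{m\ge2}\ \operatorname*{avg}_{a\in A(m)}|\chi_a(y_u)\pm\chi(y_{ua})|.$$

A *block of level $n$ and type $i$* is a set of words of the form
$$B=\{u\in A(m_1)\times\dots\times A(m_n):\ u_n(i)=l\},\qquad 1\le l\le m_n.$$
Here $u_n(i)$ is coordinate $i$ of the last letter. For each type, the blocks partition $A(m_1)\times\dots\times A(m_n)$ into $m_n$ sets of equal size.

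**Definition 3.2.** Set
$$\|y\|=\sup\Big\{\frac1n\operatorname*{avg}_{u\in B}|y|_{u,i}:\ B\text{ is a block of level }n\text{ and type }i\Big\}.$$
Let $Y_0$ be the space of arrays with finitely many nonzero entries. Let $Y$ be its closure among the arrays of finite norm.

The inequality
$$2\|y_u\|_1\le|y|_{u,(1,+)}+|y|_{u,(1,-)} \tag{3}$$
shows that $\|\cdot\|$ is a norm and that the maps $y\mapsto y_u$ are continuous. The norm is lower semicontinuous under entrywise convergence, so the arrays of finite norm form a Banach space. Thus $Y$ is a separable Banach space.

Now fix any sequence of integers $m_1,m_2,\dots\ge2$, and put
$$V_n=A(m_1)\times\dots\times A(m_n),\qquad Z_n=\{\pm e_w:\ w\in\Omega(m_{n+1})\}.$$
Let $K$ consist of the arrays $x$ with $x_u\in Z_n$ for all $n$ and $u\in V_n$, and with $x_u=0$ for every other word.

If the entries of an array have norm at most $2$ and vanish on words of length at most $n$, then the array has norm at most $4/n$. Hence $K\subset Y$, and the norm topology on $K$ is the product topology. In particular, $K$ is compact. We write $\mathbb E$ for expectation when the entries $x_u\in Z_n$ are independent and uniform.

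To each block $B\subset V_n$ of type $i$ we attach an involution $\theta_B$ of $K$.

**Type $(j,\pm)$ with $j\ge1$.** Replace $x_u$ by $\pm g_jx_u$ for every $u\in B$.

**Type $(0,\pm)$.** For $u\in B$ and $a\in A(m_{n+1})$ put
$$\xi_a=\chi_a(x_u),\qquad \xi'_a=\chi(x_{ua}).$$
The entry $x_u=se_w$ is parametrized by the sign vector $\xi$, the sign $s$, and the $\Omega'(m_{n+1})$-component of $w$. The entry $x_{ua}=s_ae_{w_a}$ is parametrized by $\xi'_a$ and $w_a$. Replace $(\xi,\xi')$ by $(\pm\xi',\pm\xi)$ and keep the other parameters. Do this for every $u\in B$; different words $u$ involve disjoint sets of entries.

In both cases $\theta_B$ permutes the possible values of finitely many entries, so it preserves the measure. It may change a whole block, but it moves points very little.

**Lemma 3.3.** *If $B\subset V_n$ is a block and $x\in K$, then $\|\theta_Bx-x\|\le4/m_n$.*

*Proof.* Let $B$ have type $i$, and put $d=\theta_Bx-x$. The array $d$ is supported on the words $u$ and $ua$ with $u\in B$ and $a\in A(m_{n+1})$. Its entries have norm at most $2$, so each seminorm $|d|_{v,i'}$ is at most $4$.

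Only words in $V_{n-1}\cup V_n\cup V_{n+1}$ contribute to $\|d\|$, where $V_0=\emptyset$. For a word in $V_k$, only $m=m_{k+1}$ contributes to the supremum defining the seminorms of type $(0,\pm)$. There are four cases.

*Level $n$, type $i$.* All these seminorms vanish. For $i=(j,\pm)$ with $j\ge1$, this follows from $(1+\sigma)(\sigma-1)=0$, where $\sigma=\pm g_j$. For $i=(0,\pm)$, it holds because $\theta_B$ preserves $\xi\pm\xi'$.

*Level $n$, type $i'\ne i$.* Only words in $B$ contribute. They form a fraction $1/m_n$ of each block of type $i'$ in $V_n$.

*Level $n+1$.* Only words $ua$ with $u\in B$ contribute. They form a fraction $1/m_n$ of each block in $V_{n+1}$.

*Level $n-1$.* For $v\in V_{n-1}$ we have $d_v=0$, and $va\in B$ for a fraction $1/m_n$ of the letters $a\in A(m_n)$. Hence each seminorm at $v$ is at most $2/m_n$. ∎

For a continuous map $S:K\to Y$, define
$$\beta_n(S)=\operatorname*{avg}_{u\in V_n}\mathbb E\big[\chi(S(x)_u)\,\chi(x_u)\big],$$
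$$\gamma_n(S)=\operatorname*{avg}_{u\in V_n}\ \operatorname*{avg}_{a\in A(m_{n+1})}\mathbb E\big[\chi_a(S(x)_u)\,\chi_a(x_u)\big].$$
For $u\in V_n$ and $i\in\mathcal I$, let $B$ be the block of type $i$ containing $u$, and put
$$\Delta_{u,i}=\mathbb E\,|S(\theta_Bx)-S(x)|_{u,i}.$$
Averaging within each block, and using Definition 3.2 and Lemma 3.3, we get
$$\operatorname*{avg}_{u\in V_n}\Delta_{u,i}\le n\,\omega_S(4/m_n)\qquad\text{for every }i\in\mathcal I. \tag{4}$$

**Lemma 3.4.** *We have $|\gamma_n(S)-\beta_{n+1}(S)|\le n\,\omega_S(4/m_n)$.*

*Proof.* Fix $u\in V_n$ and let $\xi,\xi'$ be as above. Put $\eta_a=\chi_a(S(x)_u)$ and $\eta'_a=\chi(S(x)_{ua})$. Then
$$\eta_a\xi_a-\eta'_a\xi'_a=\tfrac12\sum_\pm(\eta_a\pm\eta'_a)(\xi_a\mp\xi'_a). \tag{5}$$
Let $B$ be the block of type $(0,\pm)$ containing $u$. The map $\theta_B$ preserves the measure and reverses the sign of $\xi_a\mp\xi'_a$. Therefore
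$$\mathbb E\big[(\eta_a\pm\eta'_a)(\xi_a\mp\xi'_a)\big]=\tfrac12\,\mathbb E\Big[\big((\eta_a\pm\eta'_a)-(\eta_a\pm\eta'_a)\circ\theta_B\big)(\xi_a\mp\xi'_a)\Big].$$
Since $|\xi_a\mp\xi'_a|\le2$, the average of this expression over $a$ has absolute value at most $\Delta_{u,(0,\pm)}$. Average (5) over $a$ and $u$, and apply (4). ∎

The next estimate passes from one sign $\chi$ to arbitrarily many signs $\chi_a$. Its constant does not depend on $m_{n+1}$, which is what allows us to treat every modulus.

**Lemma 3.5.** *We have $|\beta_n(S)-\gamma_n(S)|\le2C_0r\,n\,\omega_S(4/m_n)$.*

*Proof.* Fix $u\in V_n$ and write $m=m_{n+1}$. For $z\in Z_n$ put
$$\Phi(z)=\mathbb E[S(x)_u\mid x_u=z]\in W.$$
The set $Z_n$ consists of a basis and its negative. Hence there is a linear map $R:\ell_1(\Omega(m))\to W$ with
$$Rz=\tfrac12\big(\Phi(z)-\Phi(-z)\big)\qquad(z\in Z_n).$$
We view such maps as matrices on $\Omega\times\Omega(m)$, with the norm
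$$\|R\|_{\rm av}=\operatorname*{avg}_{w\in\Omega(m)}\|Re_w\|_1=\frac1{|\Omega(m)|}\sum_{w',w}|R(w',w)|.$$

*Step 1: $R$ almost commutes with the generators.* Let $\sigma=\pm g_j$, and let $B$ be the block of type $(j,\pm)$ containing $u$. The map $\theta_B$ preserves the measure and carries $\{x_u=z\}$ onto $\{x_u=\sigma z\}$. Thus
$$\Phi(\sigma z)-\Phi(z)=\mathbb E[S(\theta_Bx)_u-S(x)_u\mid x_u=z].$$
Apply $1+\sigma$, take odd parts in $z$, and average the norms over $z$. This gives
$$\|(1+\sigma)R(\sigma-1)\|_{\rm av}\le\Delta_{u,(j,\pm)}.$$
The identity $2(Rg_j-g_jR)=(1+g_j)R(g_j-1)+(1-g_j)R(g_j+1)$ now yields
$$\|g_jRg_j-R\|_{\rm av}=\|Rg_j-g_jR\|_{\rm av}\le\tfrac12\sum_\pm\Delta_{u,(j,\pm)}.$$

*Step 2: $R$ is close to an invariant matrix.* Let $\bar R$ be obtained by averaging the entries of $R$ over each $\Gamma$-orbit in $\Omega\times\Omega(m)$. These orbits are finite. Summing Lemma 2.2 over them gives
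$$\|R-\bar R\|_{\rm av}\le\frac{C_0}2\sum_{j=1}^r\sum_\pm\Delta_{u,(j,\pm)}. \tag{6}$$
By (O1) and (O2), the orbits are the diagonal of $\Omega(m)^2$, its complement in $\Omega(m)^2$, and the sets $\Omega(m')\times\Omega(m)$ with $m'\ne m$. Consequently
$$\bar Re_w=\lambda e_w+v,$$
where $\lambda\in\mathbb R$ and $v\in W$ do not depend on $w$.

*Step 3: comparison of the signs.* Let $\phi$ be $\chi$ or one of the $\chi_a$ with $a\in A(m)$. Then
$$\mathbb E\big[\phi(S(x)_u)\,\phi(x_u)\big]=\operatorname*{avg}_{w\in\Omega(m)}\phi(w)\,\phi(Re_w).$$
On $\Omega(m)$ the function $\phi$ takes the values $\pm1$ and has mean zero. So the right side equals $\lambda$ when $R$ is replaced by $\bar R$. This replacement changes it by at most $\|R-\bar R\|_{\rm av}$.

The values for $\phi=\chi$ and $\phi=\chi_a$ therefore differ by at most $2\|R-\bar R\|_{\rm av}$. Average over $a$ and $u$, and apply (6) and (4). ∎

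These estimates give the main result.

**Theorem 3.6.** *There are a separable Banach space $Y$ and a constant $c>0$ with the following property. For every sequence of positive numbers $(t_k)$ there is a compact set $K\subset Y$ such that, for every $n\ge1$ and every finite-dimensional model $S:K\to Y$,*
$$\|\mathrm{id}-S\|_\infty\le\frac1{2n}\quad\Longrightarrow\quad\sum_{k\ge n}k\,\omega_S(t_k)\ge c. \tag{7}$$
*Consequently, for every modulus $\omega$ there is a compact subset of $Y$ on which the identity is not $\omega$-stably approximable.*

*Proof.* Take $Y$ from Definition 3.2, and construct $K$ with $m_k\ge\max\{4/t_k,2^k\}$. We check the hypotheses of Lemma 3.1.

Clearly $\beta_n(\mathrm{id})=1$. By (3) we have $\operatorname{avg}_{u\in V_n}\|y_u\|_1\le n\|y\|$, so (a) holds with $b_n=n$. Condition (b) holds because elements of $Y_0$ have finitely many nonzero entries. Lemmas 3.4 and 3.5 give (c) at the scales $4/m_n$, with $M_n=(2C_0r+1)n$. Finally, $\sum_nM_n/m_n<\infty$.

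Since $4/m_k\le t_k$, inequality (2) gives (7) with $c=1/(4C_0r+2)$.

Given $\omega$, choose $(t_k)$ with $\sum_kk\,\omega(t_k)<\infty$. A model with error at most $1/(2n)$ then satisfies
$$[S]_\omega\ge c\Big(\sum_{k\ge n}k\,\omega(t_k)\Big)^{-1}, \tag{8}$$
and the right side tends to infinity with $n$. ∎

Let $C^\omega(K)$ be the space of scalar functions with $\|f\|_\omega<\infty$. Let $c^\omega(K)$ be its closed subspace defined by $\omega_f(t)=o(\omega(t))$ as $t\to0$. For $\omega(t)=t^\alpha$ these are the Hölder and little Hölder spaces.

**Corollary 3.7.** *Let $\omega$ be a concave modulus with $\omega(t)/t\to\infty$ as $t\to0$. There is a compact metric space $(K,d)$ for which $c^\omega(K)$, $C^\omega(K)$ and the Lipschitz-free space $\mathcal F(K,\omega\circ d)$ all fail the AP. A single $K$ works for all the moduli $t^\alpha$, $0<\alpha<1$.*

*Proof.* Take $K$ from Theorem 3.6 with $\sum_kk\,\omega(t_k)<\infty$. The choice $t_k=2^{-k}$ works for all Hölder moduli at once.

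Let $F$ be $c^\omega(K)$ or $C^\omega(K)$, and suppose that $F$ has the AP. By the Arzelà–Ascoli theorem and (1), the set
$$\mathcal C=\{y^*|_K:\ y^*\in Y^*,\ \|y^*\|\le1\}$$
is relatively compact in $F$. So for each $\epsilon>0$ there is a finite-rank operator $P$ on $F$ with $\sup_{f\in\mathcal C}\|Pf-f\|_\omega<\epsilon$.

The span of the point evaluations is weak\* dense in $F^*$. By the Mackey–Arens theorem, it is also dense for uniform convergence on compact subsets of $F$. We may therefore assume that $Pf=\sum_lf(x_l)\varphi_l$, a finite sum with $x_l\in K$ and $\varphi_l\in F$.

The finite-rank map $S=\sum_l\varphi_lx_l$ satisfies $y^*\circ S=P(y^*|_K)$. Hence $\|S-\mathrm{id}\|_\omega\le\epsilon$, which contradicts (8) as $\epsilon\to0$.

Finally, $\mathcal F(K,\omega\circ d)$ is isomorphic to the dual of the hyperplane of $c^\omega(K)$ consisting of functions that vanish at a base point [10, Section 6]; see also [20]. The AP passes from a dual space to its predual, so the free space fails it too. ∎

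**Remark 3.8.** Theorem 3.6 implies the negative answer to Kalton's question, for which priority belongs to [17]. Suppose that $\phi_n:Y\to Y$ were equi-uniformly continuous, had relatively compact ranges, and converged pointwise to the identity.

Compose $\phi_n$ with a Leray–Schauder mapping of accuracy $1/n$ on the closure of its range. The resulting maps $S_n$ have finite rank, are uniformly continuous, and satisfy $\omega_{S_n}\le\omega_{\phi_n}+2/n$. They thus have a common modulus, and converge to the identity uniformly on every compact set. This contradicts the theorem.

**Remark 3.9.** The compact set must depend on $\omega$, because a uniformly convergent sequence of continuous maps on a fixed compact set is equicontinuous. The set can be taken convex, by passing to its closed convex hull. The lower bound (8) can be made to exceed any prescribed function of $n$, by choosing the $t_k$ small enough.

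## 4. Universal approximation of operators in Hölder norms

Hölder stability can be recovered from the geometry of the output space or from the size of the input set. In both cases it is attained by *networks*, by which we mean maps
$$S(x)=\sum_{l=1}^N\nu_l\big(x_1^*(x),\dots,x_d^*(x)\big)\,y_l,$$
where $x_i^*\in X^*$, $y_l\in Y$, and the $\nu_l$ are ReLU networks.

**Lemma 4.1.** *For $0<\alpha<1$, every Lipschitz map $K\to Y$ of finite rank is a limit of networks in $\|\cdot\|_\alpha$.*

*Proof.* It suffices to treat a scalar $1$-Lipschitz function $\varphi$. Let $(x_l)$ be a finite $\delta$-net in $K$. Choose a finite set $F$ of functionals of norm one such that $\max_{x^*\in F}x^*(z)\ge\|z\|-\delta$ on $K-K$. The function
$$\nu(x)=\min_l\Big(\varphi(x_l)+\max_{x^*\in F}x^*(x-x_l)\Big)$$
is a ReLU network in finitely many functionals. It is $1$-Lipschitz, and $\varphi-\delta\le\nu\le\varphi+2\delta$ on $K$. Let $\delta\to0$ and apply (1). ∎

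For $1<p<\infty$ put
$$p_-=\min\{p,2\},\qquad p_+=\max\{p,2\},\qquad \alpha_p=p_-/p_+=\min\{p/2,2/p\}.$$
When $p=2$, orthogonal projections give Lipschitz stability, so we assume $p\ne2$. The following type of estimate for metric projections is classical [2]. We include a proof of the form we need.

**Lemma 4.2.** *Let $P$ be the nearest-point map of $L^p[0,1]$ onto a finite-dimensional subspace $E$. If $z$ and $z'$ lie within distance $\delta$ of $E$, then*
$$\|(z-Pz)-(z'-Pz')\|_p\le C_p\,\delta^{1-\alpha_p}\|z-z'\|_p^{\alpha_p}.$$

*Proof.* Put $v=z-Pz$, $v'=z'-Pz'$, $d=v-v'$, $h=z-z'$ and $\rho=|v|+|v'|$. Then $|d|\le\rho$ and $\|\rho\|_p\le2\delta$. Integrals below are over $\{\rho>0\}$, and implied constants depend only on $p$.

Let $J(s)=|s|^{p-1}\operatorname{sgn}s$. Both $J(v)$ and $J(v')$ annihilate $E$, and $d-h\in E$. Also, $|J(v)-J(v')|$ is comparable to $\rho^{p-2}|d|$. Therefore
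$$H:=\int\rho^{p-2}d^2\lesssim\int(J(v)-J(v'))\,d=\int(J(v)-J(v'))\,h\lesssim\int\rho^{p-2}|d||h|.$$

If $p>2$, the Cauchy–Schwarz and Hölder inequalities give $H\lesssim\int\rho^{p-2}h^2\lesssim\delta^{p-2}\|h\|_p^2$. Since $\|d\|_p^p\le H$, the claim follows.

If $p<2$, put $p'=p/(p-1)$. From $|d|\le\rho$ we get $(\rho^{p-2}|d|)^{p'}\le\rho^{p-2}d^2$. Thus $H\lesssim H^{1/p'}\|h\|_p$, that is, $H\lesssim\|h\|_p^p$. Hölder's inequality gives $\|d\|_p^2\le H\|\rho\|_p^{2-p}$, and the claim follows. ∎

The exponent $\alpha_p$ cannot be improved by any other choice of finite-dimensional model.

**Theorem 4.3.** *Let $1<p<\infty$, $p\ne2$, and $0<\alpha\le1$. The following are equivalent.*

*(i) $\alpha\le\min\{p/2,2/p\}$.*

*(ii) For every closed subspace $Y\subset L^p[0,1]$ and every compact subset $K$ of a Banach space, every Lipschitz map $T:K\to Y$ is a limit in $\|\cdot\|_\alpha$ of networks with values in $Y$.*

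*(iii) For every closed subspace $Y\subset L^p[0,1]$ and every compact $K\subset Y$, the map $\mathrm{id}:K\to Y$ is $t^\alpha$-stably approximable.*

*Proof.* The implication (ii)⇒(iii) is immediate.

(i)⇒(ii). We may assume that $\alpha=\alpha_p$ and $\operatorname{Lip}(T)\le1$. Given $\delta>0$, choose a finite-dimensional subspace $E\subset Y$ within distance $\delta$ of every point of $T(K)$. Let $P$ be its nearest-point map.

Choose a conditional expectation $Q$ onto a finite dyadic partition with $\|T-QT\|_\infty\le\delta$. Let $\zeta$ be a centered random vector in the range of $Q$, with a smooth density supported in the ball of radius $\delta$. Put
$$S(x)=\mathbb E\,P\big(QT(x)+\zeta\big).$$
This is a finite-dimensional mollification, so $S$ is Lipschitz, and it takes values in $E$. We have
$$T-S=(T-QT)+\mathbb E\,(1-P)(QT+\zeta).$$
The first term tends to zero in $\|\cdot\|_\alpha$ by (1). The points $QT(x)+\zeta$ lie within $3\delta$ of $E$, so Lemma 4.2 bounds the norm of the second term by $C(\delta+\delta^{1-\alpha})$. Lemma 4.1 completes this part.

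(iii)⇒(i). We apply Lemma 3.1 to a version of Szankowski's space [19]. Consider real arrays $y=(y_u)$ indexed by nonempty binary words. A *type of level $n$* is now a triple $\tau=(n,j,\pm)$ with $j\in\{0,1\}$. Put
$$y^\tau(u)=y_u\pm y_{uj}\qquad(u\in\{0,1\}^n).$$
Number the four types of level $n$ by $i(\tau)=1,2,3,4$ when $n$ is even, and by $i(\tau)=5,6,7,8$ when $n$ is odd. Let $I_\tau$ be the set of positions in $\{1,\dots,n\}$ congruent to $i(\tau)$ modulo $8$. Then $|I_\tau|=n/8+O(1)$.

Write $u=(u',u'')$, where $u'$ consists of the digits in $I_\tau$ and $u''$ of the remaining digits. With uniform probability measures, and with the first norm taken outermost, define
$$\|f\|_\tau=\begin{cases}\|f\|_{L^p_{u'}(L^2_{u''})},&p>2,\\ \|f\|_{L^p_{u''}(L^2_{u'})},&p<2.\end{cases}$$
In both cases, for every value $v$ of $u'$ and every set $G$ of values of $u''$,
$$\operatorname*{avg}_{u''}|f(v,u'')|\le2^{|I_\tau|/p_+}\|f\|_\tau,\qquad \|\mathbf 1_{\{u''\in G\}}\|_\tau=\mathbb P(G)^{1/p_-}. \tag{9}$$

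Let $Y$ be the closure of the finitely supported arrays for the norm
$$\|y\|=\Big(\sum_{\tau=(n,j,\pm)}n^{-p}\|y^\tau\|_\tau^p\Big)^{1/p}.$$
It is a closed subspace of an $\ell_p$-sum of Euclidean spaces, so it embeds isometrically in $L^p[0,1]$. Since $\sum n^{-p}<\infty$, the set $K$ of arrays with all entries $\pm1$ is a compact subset of $Y$.

Give $K$ the uniform product measure, and put
$$\beta_n(S)=\operatorname*{avg}_{u\in\{0,1\}^n}\mathbb E[S(x)_u\,x_u].$$
Conditions (a) and (b) of Lemma 3.1 hold with $b_n=n$. As in (5),
$$\beta_n(S)-\beta_{n+1}(S)=\operatorname*{avg}_{\tau=(n,j,\pm)}\ \operatorname*{avg}_u\ \mathbb E\big[S(x)^\tau(u)\,(x_u\mp x_{uj})\big]. \tag{10}$$

Fix $\tau=(n,j,\pm)$ and a value $v$ of $u'$. Let $\theta$ replace $(x_u,x_{uj})$ by $(\pm x_{uj},\pm x_u)$ for every $u$ with $u'=v$. This involution preserves the measure and reverses the sign of $x_u\mp x_{uj}$ for those $u$. Arguing as in Lemma 3.4 and using (9), we obtain
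$$\Big|\operatorname*{avg}_{u:\,u'=v}\mathbb E\big[S(x)^\tau(u)(x_u\mp x_{uj})\big]\Big|\le n\,2^{|I_\tau|/p_+}\,\mathbb E\|S(\theta x)-S(x)\|. \tag{11}$$

It remains to estimate $d=\theta x-x$. We have $d^\tau=0$, and $d^{\tau'}=0$ unless $\tau'$ has level $n-1$, $n$ or $n+1$. This leaves at most eleven types, all with $i(\tau')\ne i(\tau)$.

For each of them, $|d^{\tau'}|\le4$. Moreover, $d^{\tau'}(u)\ne0$ forces $u$ to agree with $v$ on $I_\tau\setminus\{n\}$. These positions lie outside $I_{\tau'}$, so the second formula in (9) gives $\|d\|\le C2^{-n/(8p_-)}$.

By (10) and (11), condition (c) holds with
$$M_n=Cn\,2^{n/(8p_+)},\qquad t_n=C\,2^{-n/(8p_-)}.$$
The series $\sum M_nt_n^\alpha$ converges for every $\alpha>p_-/p_+$, including $\alpha=1$. By Lemma 3.1, statement (iii) fails for all these exponents. ∎

We now return to arbitrary output spaces and restrict the input set. Let $N(K,\delta)$ be the least size of a $\delta$-net in $K$. For $s>0$, consider the condition
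$$\log N(K,\delta)=O(\delta^{-1/s})\qquad(\delta\to0). \tag{12}$$
For example, bounded subsets of $C^{k,\gamma}([a,b])$ satisfy it in the uniform norm with $s=k+\gamma$.

The positive part of the next theorem replaces the Leray–Schauder weights by the softmax weights of attention. The resulting logarithmic loss is familiar from Lipschitz extension [9], and the estimates are those of the exponential mechanism [14].

**Theorem 4.4.** *Let $s>0$.*

*(i) If $K$ satisfies (12) and $0<\alpha<s/(s+1)$, then every Lipschitz map from $K$ into any Banach space is a limit of networks in $\|\cdot\|_\alpha$.*

*(ii) There are a Banach space $Y$ and a compact set $K\subset Y$ satisfying (12) on which the identity is not $t^\alpha$-stably approximable for any $\alpha>2s/(2s+1)$.*

*Proof.* (i) Let $T$ be $1$-Lipschitz. Take a $\delta$-net $x_1,\dots,x_N$ with $N=\max\{3,N(K,\delta)\}$, allowing repetitions. Put $\lambda=(\log N)/\delta$ and
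$$\eta_l(x)=\frac{e^{-\lambda\|x-x_l\|}}{\sum_ke^{-\lambda\|x-x_k\|}},\qquad S(x)=\sum_l\eta_l(x)T(x_l).$$
The entropy of $(\eta_l(x))_l$ is at most $\log N$. Hence
$$\sum_l\eta_l(x)\|x-x_l\|\le\min_l\|x-x_l\|+\frac{\log N}\lambda\le2\delta,$$
and so $\|T-S\|_\infty\le2\delta$.

If $\|x-x'\|=t\le1/\lambda$, then
$$|\eta_l(x')-\eta_l(x)|\le(e^{2\lambda t}-1)\eta_l(x)\le7\lambda t\,\eta_l(x).$$
Therefore
$$\|S(x')-S(x)\|=\Big\|\sum_l\big(\eta_l(x')-\eta_l(x)\big)\big(T(x_l)-T(x)\big)\Big\|\le14\,\delta\lambda t.$$
Since $\delta\lambda\ge1$, we get $\omega_{T-S}(t)\le15\,\delta\min\{1,\lambda t\}$ for all $t$. Thus $S$ is Lipschitz and
$$[T-S]_\alpha\le15\,\delta^{1-\alpha}(\log N)^\alpha.$$
By (12), this tends to zero when $\alpha<s/(s+1)$. Apply Lemma 4.1.

(ii) Keep the binary words, the types, the sign arrays $K$ and the functionals $\beta_n$ from the preceding proof. For a word $u$ of length $n$, let $a(u)$ and $b(u)$ be the integers whose binary digits, starting with the least significant, occupy the odd and the even positions of $u$. For a type $\tau$ of level $n$, define
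$$\ell_\tau(u)=a(u)+i(\tau)b(u)\pmod{2^{\lfloor n/2\rfloor}}.$$
For uniform $u$, this label is uniform and independent of $b(u)$.

Let $Y$ be the closure of the finitely supported arrays for the norm
$$\|y\|=\sup_{\tau=(n,j,\pm)}2^{-sn}\max_v\ \operatorname*{avg}_{u:\,\ell_\tau(u)=v}|y^\tau(u)|.$$
Again $K$ is a compact subset of $Y$. Two points that agree on words of length at most $n$ are within distance $4\cdot2^{-sn}$. There are fewer than $2^{n+1}$ such words, so (12) holds.

Define $\theta$ as before, now using the words with $\ell_\tau(u)=v$, and put $d=\theta x-x$. Estimate (11) holds for this set of words, with the factor $2^{sn}$. Again $d^\tau=0$, and only the other types $\tau'$ of levels $n-1$, $n$ and $n+1$ contribute to $\|d\|$.

Put $h=\lfloor(n-1)/2\rfloor$. If $d^{\tau'}(u)\ne0$, then $a(u)+i(\tau)b(u)\equiv v\pmod{2^h}$. On a level set of $\ell_{\tau'}$, this prescribes $(i(\tau)-i(\tau'))\,b(u)$ modulo $2^h$. Since $0<|i(\tau)-i(\tau')|\le7$, that condition holds on a fraction at most $4\cdot2^{-h}$ of the level set.

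Hence $\|d\|\le C_s2^{-(s+1/2)n}$. Lemma 3.1 applies with $b_n=M_n=2^{sn}$ and $t_n=C_s2^{-(s+1/2)n}$. The series $\sum M_nt_n^\alpha$ converges when $\alpha>2s/(2s+1)$. ∎

## 5. Further perspectives

Theorem 3.6 shows that the universality in [21] cannot be supplemented by a stability estimate valid for all Banach spaces and all compact sets. The obstruction requires that outputs lie exactly in $Y$. It disappears if they may lie in a larger space with the BAP. Theorem 4.3 can therefore be read as the exact worst-case cost of imposing arbitrary closed linear constraints on a model with outputs in $L^p$. It would be interesting to know whether constraints arising from a natural integral or differential equation incur this cost.

Theorem 4.4 places the critical exponent for entropy $\delta^{-1/s}$ between $s/(s+1)$ and $2s/(2s+1)$. We have not determined its value. The endpoint $p=1$ of Theorem 4.3 is also left open.

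Finally, our compact sets carry metrics designed for the construction. We do not know whether the little Hölder spaces over a compact subset of Hilbert space must have the approximation property.

## References

[1] B. Bekka, P. de la Harpe and A. Valette, *Kazhdan's Property (T)*, Cambridge University Press, 2008.

[2] B. O. Björnestål, Local Lipschitz continuity of the metric projection operator, *Banach Center Publ.* 4 (1979).

[3] T. Chen and H. Chen, Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems, *IEEE Trans. Neural Netw.* 6 (1995).

[4] A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk, Optimal stable nonlinear approximation, *Found. Comput. Math.* 22 (2022).

[5] P. Enflo, A counterexample to the approximation problem in Banach spaces, *Acta Math.* 130 (1973).

[6] G. Godefroy and N. J. Kalton, Lipschitz-free Banach spaces, *Studia Math.* 159 (2003).

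[7] G. Godefroy and N. Ozawa, Free Banach spaces and the approximation properties, *Proc. Amer. Math. Soc.* 142 (2014).

[8] P. Hájek, G. Lancien and E. Pernecká, Approximation and Schur properties for Lipschitz free spaces over compact metric spaces, *Bull. Belg. Math. Soc. Simon Stevin* 23 (2016).

[9] W. B. Johnson, J. Lindenstrauss and G. Schechtman, Extensions of Lipschitz maps into Banach spaces, *Israel J. Math.* 54 (1986).

[10] N. J. Kalton, Spaces of Lipschitz and Hölder functions and their applications, *Collect. Math.* 55 (2004).

[11] N. J. Kalton, The uniform structure of Banach spaces, *Math. Ann.* 354 (2012).

[12] N. Kovachki, Z. Li, B. Liu, K. Azizzadenesheli, K. Bhattacharya, A. Stuart and A. Anandkumar, Neural operator: learning maps between function spaces with applications to PDEs, *J. Mach. Learn. Res.* 24 (2023).

[13] R. Liu and J. Shen, Uniform approximation for operator learning on compact sets, arXiv:2610.11709 (2026).

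[14] F. McSherry and K. Talwar, Mechanism design via differential privacy, *Proc. 48th IEEE FOCS* (2007).

[15] R. Medina, Compact Hölder retractions and nearest point maps, *Adv. Math.* 428 (2023).

[16] V. L. Oliveira and V. G. Pestov, On finite-dimensional encoding/decoding theorems for neural operators, arXiv:2602.00068 (2026).

[17] OpenAI, A uniformly discrete counterexample to bounded approximation in Lipschitz-free spaces, preprint, github.com/openai/math (September 2026).

[18] N. Ozawa, A note on non-amenability of $B(\ell_p)$ for $p=1,2,\infty$, *Internat. J. Math.* 15 (2004).

[19] A. Szankowski, Subspaces without the approximation property, *Israel J. Math.* 30 (1978).

[20] N. Weaver, *Lipschitz Algebras*, 2nd ed., World Scientific, 2018.

[21] E. Zappala and M. Bagherian, Universal approximation of operators with transformers and neural integral operators, arXiv:2409.00841 (2024).
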